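# Exploiting Side Information in Multi-Armed Bandits Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic $K$-armed bandit is considered in which side information confines the mean rewards to a known set. For every $\delta>0$, it is shown to be PSPACE-hard, under quasi-polynomial-time reductions, to distinguish minimax regret at most $K^{\delta}$ from minimax regret at least $K^{1-\delta}$. It is equally hard to achieve regret $K^{1-\delta}$ when $K^\delta$ is possible. Both results hold when the side information consists only of pairwise similarity and dissimilarity relations with two thresholds. With one threshold, that is, on a partially revealed unit interval graph, they hold with $K^{2/3-\delta}$ in place of $K^{1-\delta}$, and achieving $K^{1-\delta}$ is NP-hard. Conversely, polynomial space suffices to come within an additive constant of the minimax regret.

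**Index Terms.** Multi-armed bandits, side information, unit interval graph, minimax regret, PSPACE.

## 1 Introduction

Recommendation, search and routing systems choose among more actions than they can afford to try. A bandit policy that treats its $K$ arms as unrelated pays a regret linear in $K$. The purpose of side information about the arms is to remove this linear cost.

Xu, Vakili, Zhao and Swami [1] studied side information which declares some pairs of arms similar and others dissimilar. It forms a partially revealed unit interval graph (UIG). They gave efficient, order-optimal policies when the graph is fully revealed, or is revealed at random and satisfies further conditions. For arbitrary graphs they proved that finding the possibly optimal arms, the *candidate set*, is NP-complete. Whether an efficient policy can still have nearly optimal regret was left open.

The general theory of structured bandits faces the same question. It seeks one algorithmic principle that is nearly optimal for every structure, and one complexity measure that gives the optimal regret. It usually grants the learner powerful subroutines, such as model fitting, posterior sampling, or the solution of a saddle-point problem. NP-hardness is no obstacle to this program, since the subroutines are themselves NP-hard.

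### 1.1 Main Results

We show that the difficulty is that of polynomial space. Let $R^*$ denote the minimax regret and fix any $\delta>0$.

Our main result (Theorem 2) is that distinguishing $R^*\le K^\delta$ from $R^*\ge K^{1-\delta}$ is PSPACE-hard under quasi-polynomial-time reductions. This holds for similarity and dissimilarity relations with two thresholds. It also holds for circuit-described classes with means in $\{1/4,1/2,3/4\}$. There the exponent is the best possible, because UCB1 [2] ignores the side information and has regret $O(K\log T)$.

Corollary 1 draws two consequences, under the assumption that the learner's subroutines do not solve PSPACE in quasi-polynomial time. No policy built from them can guarantee regret $K^{1-\delta}$ whenever $K^\delta$ is possible. No complexity measure computed from them approximates $R^*$ within $K^{1-\delta}$.

For the one-threshold model of [1], we obtain PSPACE-hardness with the gap $K^\delta$ versus $K^{2/3-\delta}$, even when the candidate set is given. Moreover, unless NP = RP, no polynomial-time policy guarantees regret $K^{1-\delta}$, even with only three candidate arms and $R^*=O(\log T)$ (Theorem 3). Finally, regret $R^*+1$ is attainable in polynomial space (Theorem 4).

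### 1.2 Related Work

One line of work concerns the regret on a fixed instance as $T\to\infty$ [3], [4]. A second concerns finite horizons, through the information ratio [5] and the decision-estimation coefficient (DEC) [6], [7]. The DEC determines the sample complexity of a finite class $\Theta$ up to a factor of about $\log|\Theta|$. Chen et al. [8] name this gap as a main open question and narrow it for convex classes. Our finite classes have $\log_2|\Theta|\le2K$. Hence improving the factor to $(\log|\Theta|)^{1-\delta}$ for all classes is PSPACE-hard.

The closest hardness result is due to Brukhim et al. [9]. They give a class with exponentially many arms that needs only two queries but has no polynomial-time learner unless NP = RP. Other NP-type hardness results concern robust bandits [10] and adaptive stochastic optimization [11]. These leave room for policies with an NP or counting oracle. PSPACE-hardness is classical for partially observed Markov decision processes [12], where the dynamics force the order of moves. A stochastic bandit has no dynamics, so the player may read any arm and retry any move. This is the obstacle that our reduction has to overcome.

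The proof borrows several tools.

- We use the interactive proof for PSPACE [13], [14], with challenges produced by hashing and analyzed round by round as in [15].
- Releasing a secret to the holder of a witness is witness encryption. Its link to sparse codewords appears in [16].
- Replacing a table by its restrictions to the multiples of $(X-a)^t$ is the shortening step of recent hardness proofs for lattice problems [17]. Lemma 2 is a version of that idea, and Lemma 1 is the argument of Kalev and Ta-Shma [18]. We prove both in the form needed here.
- Evaluation of polynomials along curves follows [19].
- The graph gadgets are adapted from [20], and Theorem 3 uses an idea of Sivakumar [21].

## 2 Multi-Armed Bandits with Side Information

### 2.1 Problem Formulation

There are $K$ arms and a horizon $T$. Arm $i$ yields independent Bernoulli rewards with mean $\mu_i$. The player knows a nonempty set $\Theta\subseteq[0,1]^K$ containing $\mu$. For a policy $\pi$ that plays arm $\pi_t$ at time $t$, let
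$$R_\pi(\mu)=\mathbb E\sum_{t=1}^T\Big(\max_i\mu_i-\mu_{\pi_t}\Big),\qquad R^*=\inf_\pi\sup_{\mu\in\Theta}R_\pi(\mu).$$
The infimum places no limit on computation.

An *S-edge* $(i,j)$ with threshold $\epsilon$ asserts $|\mu_i-\mu_j|<\epsilon$. A *D-edge* asserts $|\mu_i-\mu_j|\ge\epsilon$. We consider three families of side information, each with an exponent $\alpha$.

- **Three-level classes** ($\alpha=1$). $\Theta\subseteq\{1/4,1/2,3/4\}^K$ is the range of a given Boolean circuit.
- **Two thresholds** ($\alpha=1$). $\Theta$ consists of all vectors conforming to given S-edges and D-edges, which use two rational thresholds. Pair-dependent thresholds were proposed in [1].
- **One threshold** ($\alpha=2/3$). All edges use the same threshold. This is the partially revealed UIG of [1].

An *instance* consists of the side information and $T$ in unary. Running time and space are measured in its length.

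### 2.2 Two-Step Reduction Structure

We reduce from deciding the truth of a quantified Boolean formula $\Phi$, which is PSPACE-complete. Its length $m$ is assumed large. The reduction passes through the following object.

**Definition 1 (Vault).** A *vault* is a Boolean circuit whose outputs are divided into *data bits* and *prize bits*. For every input, called a *seed*, exactly one prize bit equals 1. That bit is the *prize*.

- The vault is *$r$-open* if some decision tree of depth $r$ on the data bits names the prize for every seed.
- It is *$q$-closed* if, for a uniform seed, every algorithm that adaptively reads at most $q$ outputs reads the prize with probability at most $1/20$.

Neither condition limits computation. The first step (Sec. 3) builds a vault that is open when $\Phi$ is true and closed when $\Phi$ is false, with size nearly linear in $q$. The second step (Sec. 4) turns its outputs into arms.

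## 3 From Formulas to Vaults

The vault will release the prize to a player who holds an accepting transcript of an interactive proof for $\Phi$. There are exponentially many transcripts, whereas an address in the vault has only about $\log q$ bits. We first show how many short addresses can act as one long address.

### 3.1 Short Views of a Long Vector

Fix integers $b\ge3$, $n\ge b+3$ and $D>3nb$. Put
$$\Lambda=nbD,\qquad q=D^{b-2},$$
and let $F=\mathbb F_p$ for a prime $p\in[50\Lambda,100\Lambda]$.

Let $\mathcal P$ be the space of polynomials in $F[X]$ of degree less than $n$, and let $V$ be its dual. For a monic polynomial $G$, let $U_G$ be the space of multiples of $G$ in $\mathcal P$. It has dimension $d(G)=n-\deg G$. Let $V_G$ be its dual.

If $G$ divides $G'$, restriction maps $V_G$ onto $V_{G'}$. A *measure* on $V_G$ is a function from $V_G$ to an $F$-vector space. Its *marginal* on $G'$ is obtained by summing over the fibers of the restriction.

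For $v\in V$ define
$$f_v(Z)=v\big((X-Z)^{n-1}\big),\qquad J_a(v)=\big(f_v(a),f_v'(a),\dots,f_v^{(b-1)}(a)\big).$$
Since $p>n$, the map $v\mapsto f_v$ is a linear bijection onto the polynomials of degree less than $n$. For $a\in F$, knowing $J_a(v)$ is equivalent to knowing $v$ on the multiples of $(X-a)^{n-b}$.

**Lemma 1 (Isolation).** Let $S\subseteq V_G$ with $1\le|S|\le3q$, and let $0\le t\le d(G)-b$. Let $S^a$ be the image of $S$ in $V_{G(X-a)^t}$. Then
$$\sum_{a\in F}\big(|S|-|S^a|\big)\le\Lambda|S|.$$
In particular, some point of $S$ is the only point of $S$ in its fiber for at least $p-2\Lambda$ values of $a$.

*Proof.* See Appendix A.

**Definition 2 (View Tree).** The root is $G=1$. A node with $d(G)\ge b+3$ has the $p$ children $G(X-a)^t$, $a\in F$, where $t=\lfloor(d(G)-b)/3\rfloor$. Different paths give different nodes. A *window* of a node $G$ is a polynomial $G(X-a)^e(X-c)^{e'}$ with $a,c\in F$, $e,e'\ge0$ and $e+e'=d(G)-b$.

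Each step multiplies $d(G)-b-2$ by at most $2/3$. The tree therefore has $p^{O(\log n)}$ leaves, each with $d(G)=b+2$. We write $G_c=(X-c)^{n-b-2}$ for the leaf reached by always choosing $c$.

**Lemma 2 (Gluing).** Suppose each leaf $G$ carries a measure on $V_G$, and the support sizes sum to at most $q$. Suppose any two leaves have equal marginals on every common window. Then all these measures are marginals of one measure on $V$ with at most $q$ support points.

*Proof.* See Appendix B.

### 3.2 Masked Tables

Let $\mathcal Q$ be the space of polynomials of degree at most two on $V$. Each $\lambda\in\mathcal P$ is a linear function on $V$ and so belongs to $\mathcal Q$. Fix a list of *constraints* in $\mathcal Q$, and let $W\subseteq V$ be their common zero set.

A *cell* is a pair $(G,z)$, where $G$ is a leaf and $z\in V_G$. A *table* $A$ assigns an element of $\mathcal Q$ to every cell. The *decoder* at $v$ reads one cell per leaf and evaluates the sum at $v$:
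$$\mathrm{Dec}_v(A)=\sum_{\text{leaves }G}A\big(G,v|_{U_G}\big)(v).$$

The space $\mathcal Z$ of *masks* is spanned by the following tables. Cells not mentioned hold zero.

- **(Z1)** Take two leaves, a common window $H$, a point $z\in V_H$ and $Q\in\mathcal Q$. Put $Q$ in all cells of the first leaf that restrict to $z$. Put $-Q$ in all such cells of the second.
- **(Z2)** In one cell $(G,z)$, put $\lambda-z(\lambda)$ times an affine function, where $\lambda\in U_G$.
- **(Z3)** In one cell, put a constraint.

For $v\in W$, the decoder $\mathrm{Dec}_v$ vanishes on each of these. The next lemma shows that $q$ cells of a masked table reveal nothing beyond such decoded values.

**Lemma 3 (Extraction).** Any $3q$ or fewer decoders at distinct points are linearly independent. Every linear functional on tables that depends on at most $q$ cells and vanishes on $\mathcal Z$ equals $\sum_{v\in W}y(v)\mathrm{Dec}_v$ for some $y:W\to F$ with at most $q$ support points.

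*Proof.* See Appendix C.

### 3.3 The Vault

We use the following form of IP = PSPACE [13], [14]. There are $\ell,k\le m^{O(1)}$ such that, over any field $\mathbb K$, the formula $\Phi$ has a protocol with $\ell$ rounds. In round $t$ the prover sends $g_t\in\mathbb K^{k+1}$, a polynomial of degree at most $k$. The verifier replies with a challenge $r_t\in\mathbb K$. Acceptance is a list of equations evaluated by an arithmetic circuit of size $m^{O(1)}$.

- **(P1)** If $\Phi$ is true, some prover is accepted for every sequence of challenges.
- **(P2)** If $\Phi$ is false, there is a set of *doomed* partial transcripts. It contains the empty transcript and no accepted one. For doomed $\tau$ and any next message $g$, the set $B(\tau,g)=\{r:(\tau,g,r)\text{ is not doomed}\}$ has at most $k$ elements.

In Shen's protocol, "doomed" means that a test has failed or that the current claim is false. We call $u_t=(g_1,r_1,\dots,g_t)$ a *prefix*.

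**Fields.** Let $\mathbb K$ have degree $k+m$ over $F$. Let $\mathbb L=F(\theta)$ have degree $\kappa=m^{O(1)}$, large enough to encode all prefixes, together with their round numbers, as distinct elements of $\mathbb L$. Fix an $F$-linear surjection $\sigma:\mathbb L\to\mathbb K$, and let $\mathrm{Tr}:\mathbb L\to F$ be the trace. For $u\in\mathbb L$ put
$$\gamma(u)=\big(u,u^D,\dots,u^{D^{b-1}}\big).$$

We will have $n\ge\kappa b\ell$. The points $\theta_t=\theta+t$, $1\le t\le\ell$, have distinct traces and so are not conjugate. By the Chinese remainder theorem, $v\mapsto(J_{\theta_t}(v))_{t\le\ell}$ maps $V$ onto $\mathbb L^{b\ell}$. Complete this map to a system of $F$-linear coordinates on $V$.

**Constraints.** The additional coordinates hold messages $g_t$, elements $\hat r_t\in\mathbb L$, and the wire values of an arithmetic circuit over $F$. The circuit sets $r_t=\sigma(\hat r_t)$. It checks that the verifier accepts and that
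$$J_{\theta_t}(v)=\gamma(u_t)\quad\text{for all }t.$$
Each gate and each check gives a constraint of degree at most two. These define $W$. As long as $b\log D\le m$, all coordinates fit into $n=m^{c_0}$ for an absolute constant $c_0$.

**Evaluation.** Let $P\in\mathbb L[Y_0,\dots,Y_{b-1}]$ have individual degrees less than $2D$. Then $P(f_v,f_v',\dots,f_v^{(b-1)})$ has degree less than $2\Lambda<p$. Lagrange interpolation gives constants $\omega_{t,c}\in\mathbb L$, independent of $P$ and $v$, with
$$P\big(J_{\theta_t}(v)\big)=\sum_{c\in F}\omega_{t,c}\,P\big(J_c(v)\big).\tag{1}$$

**Contents.** All random choices below are uniform and independent.

1. Choose $s\in F^b$. There is one prize bit for each element of $F^b$, and the prize is $s$.
2. Choose $P\in\mathbb L[Y_0,\dots,Y_{b-1}]$ with individual degrees less than $D$. For each $z\in F^b$, a *hash cell* holds $P(z)$. Write $h(u)=P(\gamma(u))$.
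3. For each $i\le b$, choose another such polynomial $P_i$, and write $\rho_i(u)=P_i(\gamma(u))$. Build a table $A_i$ as follows. A cell of the leaf $G_c$ determines a value $z$ of $J_c$. In that cell put the affine function
$$v\mapsto\sum_{t=1}^{\ell}\mathrm{Tr}\Big(\omega_{t,c}\,P_i(z)\big(\hat r_t(v)-P(z)\big)\Big).$$
Put zero in the cells of the other leaves. Add the constant $s_i$ to every cell of $G_0$. Finally, add a random element of $\mathcal Z$.

The data bits encode the hash cells and the tables $A_1,\dots,A_b$. The functions $h$ and $\rho_i$ are uniformly random univariate polynomials of degree less than $D^b$. By (1), every $v\in W$ satisfies
$$\mathrm{Dec}_v(A_i)=s_i+\sum_{t=1}^{\ell}\mathrm{Tr}\Big(\rho_i(u_t)\big(\hat r_t-h(u_t)\big)\Big).\tag{2}$$
Thus an accepting transcript whose challenges come from $h$ reveals $s$.

**Theorem 1.** Fix $\delta>0$. From $\Phi$ one can compute, in time $m^{O(\log m)}$, an integer $q=m^{\Theta(\log m)}$ and a vault of size at most $q^{1+\delta}$ with at least $q$ prize bits. The vault is $q^\delta$-open if $\Phi$ is true and $q$-closed if $\Phi$ is false.

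*Proof.* See Appendix D.

## 4 From Vaults to Bandits

### 4.1 Encoding by Similarity and Dissimilarity

Pairwise relations can force the arms to follow a circuit. The internal wires then become arms that the player can sample. We give the wires very small amplitude and amplify only the outputs.

Take a circuit of AND and NOT gates, with outputs marked as data or prize bits. Introduce a variable for each input and gate, and a variable $\bot$ for the constant false.

- For a gate $x=a\wedge a'$, write the clauses $(\neg x,a,\bot)$, $(\neg x,a',\bot)$ and $(\neg a,\neg a',x)$.
- For a gate $x=\neg a$, write the clause $(x,a,a)$.

When $\bot$ is false, all gates are correct exactly when no clause has three equal values.

A *chain* is a sequence of arms with S-edges between neighbors and D-edges between arms two places apart. Fix an even $L\ge8$ and thresholds $\epsilon\le\epsilon'=1/(20L)$. The graph has two parts.

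- **The core** uses threshold $\epsilon$. It has a central arm $o$. Each variable $x$ has a chain of five arms with $o$ in the middle and with ends named $x$ and $\neg x$. Each clause has three arms, one per literal, pairwise joined by D-edges. Each of these has an S-edge to its literal, a D-edge to $o$, and its own path of three S-edges to $o$.
- **The rods** use threshold $\epsilon'$. Each output $x$, and also $x=\bot$, has a chain $(o,x_1,\dots,x_j)$ and an S-edge $(x_2,x)$. Here $j=L$ for data bits, $j=4L$ for prize bits and $j=16L$ for $\bot$. The *rod* is $x_1,\dots,x_j$, and its *tip* is $x_j$.

**Lemma 4 (Encoding).**

(i) In every conforming $\mu$, all core arms are at distance less than $1/40$ from $\mu_o$, and the means are monotone along each rod. The distance of a tip from $\mu_o$ lies in $[1/40,1/20)$ for data bits, in $[1/10,1/5)$ for prize bits, and in $[2/5,4/5)$ for $\bot$. If the rod of $\bot$ points down, there is a seed whose true outputs are exactly those whose rods point up.

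(ii) Every seed has a conforming *canonical* vector. In it $\mu_o=1/2$, core arms are within $2.4\epsilon$ of $1/2$, and rods have spacing $\epsilon'/2$. A rod points up exactly when its variable is true. The mean of an arm depends only on the variables of its own chain, clause or rod.

*Proof.* See Appendix E.

### 4.2 Hardness of Sublinear Regret

**Theorem 2 (Main Theorem).** Fix $\delta>0$ and one of the three families of Sec. 2.1. From $\Phi$ one can compute, in time $m^{O(\log m)}$, an instance of that family with $16K^{\alpha-\delta}\le T\le K$, and a circuit that samples a prior on $\Theta$, such that:

1. If $\Phi$ is true, then $R^*\le K^\delta$.
2. If $\Phi$ is false, then every policy has regret at least $T/16$ on average over the prior. In particular, $R^*\ge K^{\alpha-\delta}$.

*Proof.* See Appendix F.

**Corollary 1.** Let $\mathcal O$ be any oracle with $\mathrm{PSPACE}\not\subseteq\mathrm{BPTIME}^{\mathcal O}(m^{O(\log m)})$. For each family and each $\delta>0$:

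1. No polynomial-time policy with access to $\mathcal O$ has worst-case regret at most $K^{\alpha-\delta}$ on all instances with $R^*\le K^\delta$.
2. No quantity $M$ computable in polynomial time with $\mathcal O$ satisfies $M\le R^*+1\le K^{\alpha-\delta}M$ on all instances.

*Proof.* See Appendix F.

**Remark 1.** A fixed number of nested maxima, minima and sums over strings of polynomial length can be evaluated in the counting hierarchy. For three-level classes this covers, to polynomial precision, model fitting, optimistic indices, posterior sampling from a samplable prior, and the saddle-point problem that defines the DEC. Corollary 1 applies to all of these, unless an oracle in the counting hierarchy solves PSPACE in randomized quasi-polynomial time.

**Remark 2.** In the graphs of Theorem 2, the candidate set consists of the prize tips and the tip of $\bot$. Giving it to the player does not help.

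For policies without an oracle, one threshold already gives the full exponent.

**Theorem 3.** Fix $\delta>0$. There is a family of partially revealed UIGs with threshold $1/160$, three candidate arms and $R^*=O(\log T)$, where $T\le K$, on which no randomized polynomial-time policy guarantees regret $K^{1-\delta}$ unless NP = RP.

*Proof.* See Appendix G.

## 5 Extensions

### 5.1 A Matching Upper Bound

**Theorem 4.** For each of the three families, a randomized policy that uses polynomial space has worst-case regret at most $R^*+1$. The value $R^*$ can be computed within additive error 1 in polynomial space.

*Proof.* See Appendix H.

### 5.2 Extensions to Other Horizons, Rewards and Objectives

The proof of Theorem 2 takes $T=q$. Its lower bound $q/16$ persists for all $T\ge q$, and its upper bound grows only as $\log T$. The gap therefore remains at every horizon $T\ge q$ that is polynomial in $K$.Both regret bounds also hold for unit-variance Gaussian rewards, since they use only Hoeffding's inequality and a quadratic bound on the KL divergence.

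The same instances give the same gap for Bayesian regret under the stated prior. They also give it for the number of samples needed to identify the best arm, because a recommendation can be counted as one more play.

## 6 Conclusion

Side information can reduce regret from linear in $K$ to $K^\delta$, yet securing even the bound $K^{1-\delta}$ is in general as hard as polynomial space. This remains so for pairwise relations with two thresholds. Under the assumption of Corollary 1, the usual oracles yield neither a nearly optimal policy for all structures nor a complexity measure that is nearly tight for all of them.

Two questions remain open. The reduction in Theorem 2 takes quasi-polynomial time, and we do not know whether it can be made polynomial. For one threshold, we do not know whether the PSPACE exponent $2/3$ can be raised to 1.

## Appendix A: Proof of Lemma 1

Division by $G$ identifies $V_G$ with the dual of the polynomials of degree less than $d(G)$. Decreasing $t$ only refines the fibers. It therefore suffices to treat a set $S$ of polynomials of degree less than $n$, under the maps $f\mapsto(f(a),\dots,f^{(b-1)}(a))$.

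For $Q\in F[Y_0,\dots,Y_{b-1}]$ with individual degrees less than $D$, write $Q[f]=Q(f,f',\dots,f^{(b-1)})$. This polynomial has degree less than $\Lambda$. Since $3q\Lambda<D^b$, linear algebra gives a nonzero $Q_0$ with $Q_0[f]=0$ for all $f\in S$.

Let $Y_{j_i}$ be the variable of highest index in $Q_i$, and put $Q_{i+1}=\partial Q_i/\partial Y_{j_i}$. Since $D<p$, this sequence ends in a nonzero constant. For $f\in S$, let $i(f)$ be the least $i$ with $Q_{i+1}[f]\ne0$. Call $a$ *regular* for $f$ if $Q_{i(f)+1}[f](a)\ne0$. All but at most $\Lambda$ values of $a$ are regular for $f$.

Suppose $a$ is regular for $f$ and $g$, and they have the same image at $a$. Then $Q_i[f](a)=Q_i[g](a)$ for all $i$, so $i(f)=i(g)$. Call this index $i$.

Differentiate the identity $Q_i[f]=0$ a total of $e\ge1$ times. The result expresses $Q_{i+1}[f]\,f^{(j_i+e)}$ as a fixed polynomial in lower derivatives of $f$. The same identity holds for $g$. By induction, all derivatives of $f$ and $g$ agree at $a$. Since $n<p$, we get $f=g$.

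Thus $|S|-|S^a|$ is at most the number of $f$ for which $a$ is not regular. Summing over $a$ proves the inequality. At most $2(|S|-|S^a|)$ points share their fiber with another point, so the last assertion follows by averaging. ∎

## Appendix B: Proof of Lemma 2

Every window of an internal node is a window of one of its children, because $\max(e,e')\ge t$. Hence it is a window of a leaf below that node.

We prove the following statement from the leaves upward. Each node $G$ has a measure on $V_G$ whose marginals on the leaves below it are the given ones, and whose support size is at most the sum of theirs.

Fix an internal node $G$, with $d=d(G)$ and $t$ as in Definition 2. For distinct $a,a',c$, abbreviate
$$U_a=U_{G(X-a)^t},\qquad U_{aa'}=U_a\cap U_{a'},\qquad U_{aa'c}=U_a\cap U_{a'}\cap U_c.$$
These spaces have dimension at least $d-3t\ge b$. Since $d\ge3t$, Bézout's identity gives
$$U_a+U_{a'}=U_G,\qquad U_{ac}+U_{a'c}=U_c.\tag{3}$$
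Let $y_a$ be the measure at child $a$, let $S_a$ be its support, and put $N=\sum_a|S_a|\le q$.

**Step 1: The children agree in pairs.** Consider the difference of the marginals of $y_a$ and $y_{a'}$ on $U_{aa'}$. If it is nonzero, Lemma 1 gives a $c\in F$ for which it has a nonzero marginal on
$$G(X-a)^t(X-a')^t(X-c)^{d-2t-b}.$$
This polynomial is a window of both children, hence of a leaf below each. That contradicts the hypothesis.

**Step 2: Finding a common point.** Suppose $N>0$. For an ordered triple of distinct $a,a',c$, call $x\in S_a$ *crowded* if another point of $S_a$ has the same restriction to $U_{aa'c}$.

Apply Lemma 1 first over $a'$ and then over $c$. Summed over $(a',c)$, the size of $S_a$ exceeds the size of its image by at most $2p\Lambda|S_a|$. Hence at most $4p\Lambda N$ tuples $(a,a',c,x)$ are crowded.

Call a tuple *good* if the restriction $z$ of $x$ to $U_{aa'c}$ has exactly one preimage in each of $S_a,S_{a'},S_c$. If $x$ is not crowded, then $z$ has nonzero mass. By Step 1 it then has a preimage in both $S_{a'}$ and $S_c$. In that case the tuple fails to be good only if $z$ has at least two preimages in one of them, and those preimages are crowded.

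For a fixed triple, distinct uncrowded points have distinct restrictions. So the number of tuples that are not good is at most
$$4p\Lambda N\left(1+\tfrac12+\tfrac12\right)=8p\Lambda N.$$
There are $N(p-1)$ choices of $(a,x,a')$. Fix one for which at most $9\Lambda$ values of $c$ are not good.

For good $c$, let $x'\in S_{a'}$ and $x_c\in S_c$ be the other two preimages of $z$. All three points have the same mass, namely that of $z$.

The restriction of $x$ to $U_{aa'}$ has nonzero mass, so it has a preimage in $S_{a'}$. Any such preimage lies over $z$ and therefore equals $x'$. Thus $x'$ is the unique point of $S_{a'}$ that agrees with $x$ on $U_{aa'}$, and it does not depend on $c$. By the same argument, $x_c$ agrees with $x$ on $U_{ac}$ and with $x'$ on $U_{a'c}$.

By (3), there is a unique $v\in V_G$ extending $x$ and $x'$, and $v$ restricts to $x_c$ for every good $c$.

**Step 3: Removing it.** Subtract from every child the marginal of the point mass $y_a(x)$ at $v$. Pairwise agreement is preserved. At least $p-9\Lambda$ supports lose a point, and at most $9\Lambda$ gain one. So $N$ decreases.

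Repeat Steps 2 and 3 until $N=0$. The removed point masses form the required measure, and their number is at most the initial $N$. ∎

## Appendix C: Proof of Lemma 3

Take a combination of at most $3q$ decoders with nonzero coefficients. By Lemma 1, one of their points is alone in its cell of some leaf $G_c$. Apply the combination to the table that holds 1 in this cell and zero elsewhere. The result is nonzero, which proves independence.

A functional $\varphi$ on tables is a family of measures on the leaves, with values in the dual space $\mathcal Q^*$. If it depends on at most $q$ cells and vanishes on (Z1), it satisfies the hypotheses of Lemma 2. Hence there is $Y:V\to\mathcal Q^*$, with at most $q$ support points, such that
$$\varphi(A)=\sum_vY(v)\Big(\sum_GA(G,v|_{U_G})\Big).$$

Call a support point $v$ *proper* if $v\in W$ and $Y(v)$ is a multiple of evaluation at $v$. It remains to show that all support points are proper.

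Otherwise, apply Lemma 1 to the improper points. Some improper $v$ is the only one in its cell of $G_c$ for at least $p-2\Lambda\ge n$ values of $c$. Proper points contribute zero to $\varphi$ on the tables (Z2) and (Z3).

It follows that $Y(v)$ annihilates every constraint. For each of these values of $c$, it also annihilates $\lambda-v(\lambda)$ times any affine function, where $\lambda=(X-c)^{n-1}$.

Any $n$ of the polynomials $(X-c)^{n-1}$ span $\mathcal P$. So $Y(v)$ annihilates every element of $\mathcal Q$ that vanishes at $v$. It is therefore a nonzero multiple of evaluation at $v$. Since it annihilates the constraints, $v\in W$. Thus $v$ is proper, a contradiction. ∎

## Appendix D: Proof of Theorem 1

**Size.** We may assume $\delta<1$. Take $D=m^{c_1}$ and $b=\lceil c_2\log m\rceil$, for integer constants $c_1,c_2$ chosen below. The fields can be constructed in time polynomial in $p$ [22].

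There are $p^{O(\log m)}$ leaves. Each has $p^{b+2}$ cells and at most $p^2$ windows. To sample $\mathcal Z$, take a random combination of its generators, using bases for the polynomials in (Z1) and (Z2). Only $p^{O(\log m)}$ generators affect any one cell. The values of $P$ and $P_i$ on $F^b$ can be computed one variable at a time, with $p^{b+O(1)}$ gates.

So the vault has size $p^{b+O(\log m)}$, where the implied constant does not depend on $c_1,c_2$. It can be written down in time polynomial in this bound. Choose $c_1$ so that $D>3nb$ and $p\le D^{1+\delta/3}$. Then choose $c_2$ so that the size is at most $q^{1+\delta}$ and each factor $p^{O(\log m)}$ in this proof is at most $q^\delta$.

Each random element of $F$ is obtained by reducing $m$ seed bits modulo $p$. Every seed gives a valid choice. The joint distribution is within $p\,q^{1+\delta}2^{-m}=o(1)$ of uniform, so we treat it as uniform below.

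**True formulas.** Follow the prover of (P1). In round $t$, choose any $v'$ with $J_{\theta_1}(v')=\gamma(u_t)$. Compute $h(u_t)$ from $p$ hash cells by (1), and set $\hat r_t=h(u_t)$.

The resulting transcript is accepted and gives a point $v\in W$. By (2), decoding at $v$ yields $s$. This works for every seed and reads $p^{O(\log m)}\le q^\delta$ bits.

**False formulas.** We may assume the algorithm is deterministic. We strengthen it so that a query reveals a whole hash cell, or a whole cell in all $b$ tables. We also answer every prize query with 0. This does not change the run before the first query to the true prize. It suffices to bound the probability of such a query in the modified run.

*Step 1: Few transcripts matter.* Let $\mathcal C$ be a set of at most $q$ table cells. Let $\mathcal A(\mathcal C)$ consist of those $y:W\to F$ with at most $q$ support points for which $\sum_v y(v)\mathrm{Dec}_v$ depends only on $\mathcal C$.

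This set is a vector space. Indeed, the functional of a sum $y+y'$ has a representation with at most $q$ points, by Lemma 3. By the independence of $3q$ decoders, that representation is $y+y'$.

Consider the union of the supports of all elements of $\mathcal A(\mathcal C)$. A random element is nonzero at each point of this union with probability $1-1/p$. So the union has at most $2q$ points. Let $\mathcal U(\mathcal C)$ be the set of their prefixes. It has at most $2q\ell$ elements, grows with $\mathcal C$, and does not depend on the seed.

*Step 2: The distribution of the cells.* Fix $P$ and $s$. The contents of $A_i$ on $\mathcal C$ are an $F$-affine function of $P_i$ and the mask. Hence they are uniform on the affine subspace cut out by the functionals on $\mathcal C$ whose values depend on neither.

By Lemma 3, a functional is independent of the mask exactly when it comes from some $y\in\mathcal A(\mathcal C)$. The values of $\rho_i$ on $\mathcal U(\mathcal C)$ are independent and uniform, because $2q\ell<D^b$. The trace form is nondegenerate. So by (2), the functional is also independent of $P_i$ exactly when
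$$\sum_{v:\,u_t(v)=u}y(v)\big(\hat r_t(v)-h(u)\big)=0\quad\text{for all }u\in\mathcal U(\mathcal C),\tag{4}$$
where $t$ is the round of $u$. Its value is then $s_i\sum_vy(v)$.

The $b$ tables are independent given $P$ and $s$. Their joint distribution on $\mathcal C$ therefore depends on $P$ only through the values of $h$ on $\mathcal U(\mathcal C)$.

*Step 3: The secret is hidden unless a prefix is lucky.* Call a prefix $u=(\tau,g)$ *lucky* if $\tau$ is doomed and $\sigma(h(u))$ lies in the $F$-span of $B(\tau,g)$. Suppose $\mathcal U(\mathcal C)$ contains no lucky prefix, and let $y\in\mathcal A(\mathcal C)$ satisfy (4).

Write $y[\tau]$ for the sum of $y(v)$ over the points whose transcripts extend $\tau$. We claim that $y[\tau]=0$ for every doomed $\tau$, and argue by backward induction. For a complete transcript this holds because $W$ contains only accepted transcripts.

Now let $\tau$ be doomed and incomplete, and let $u=(\tau,g)\in\mathcal U(\mathcal C)$. Applying $\sigma$ to (4) gives
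$$\sum_{r\in\mathbb K}y[(u,r)]\,r=y[u]\,\sigma(h(u)).$$
By induction, only $r\in B(\tau,g)$ contribute on the left. All coefficients lie in $F$ and $u$ is not lucky, so $y[u]=0$. Prefixes outside $\mathcal U(\mathcal C)$ also have $y[u]=0$. Summing over $g$ proves the claim.

The empty transcript is doomed, so $\sum_vy(v)=0$. By Step 2, the distribution of the cells in $\mathcal C$ does not depend on $s$.

*Step 4: Adaptivity.* Whenever the algorithm opens a table cell, also tell it the values of $h$ on $\mathcal U(\mathcal C)$, where $\mathcal C$ is the set of table cells opened so far. Together with the hash cells, it learns at most $3q\ell$ $\mathbb L$-linear functionals of $P$.

Given $P$ and $s$, the probability of any partial history is a product of two factors. The first is the indicator that $P$ agrees with the revealed functionals. The second is the probability of the observed table contents. By Step 2, the second factor depends only on the history and $s$. Hence, given the history, $P$ is uniform subject to the revealed functionals.

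Call a prefix $u$ *determined* if the functional $P\mapsto h(u)$ lies in the $\mathbb L$-span of those revealed. Any $D^b>3q\ell$ evaluation functionals are linearly independent. So at most $3q\ell$ prefixes are ever determined.

The prefixes that become determined at a step are fixed by the preceding history. Given that history, each has a uniform hash value. Each is therefore lucky with probability at most $p^k/|\mathbb K|=p^{-m}$. Thus a lucky prefix is determined with probability at most $3q\ell p^{-m}$.

If none is determined, Step 3 shows that the probability of the history does not depend on $s$. Then $s$ is uniform given the history. The true prize is therefore queried with probability at most
$$3q\ell p^{-m}+qp^{-b}=o(1).$$
For large $m$, the vault is $q$-closed. ∎

## Appendix E: Proof of Lemma 4

(i) Two consecutive increments along a chain are each smaller than the threshold in absolute value, while their sum is at least the threshold. So they are nonzero and have the same sign. Every chain is therefore monotone. A rod of even length $j$ ends at a distance in $[j\epsilon'/2,j\epsilon')$ from $\mu_o$. Core arms are within $3\epsilon<1/40$ of $\mu_o$.

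If an arm has a D-edge to $o$ and an S-edge of the same threshold to another arm, the two arms lie on the same side of $\mu_o$. Thus each rod lies on the side of its variable, and each clause arm lies on the side of its literal. The arms $x$ and $\neg x$ lie on opposite sides.

The three arms of a clause have distances in $[\epsilon,3\epsilon)$ from $\mu_o$, and are pairwise at least $\epsilon$ apart. They cannot all lie on one side. If $\bot$ lies below $\mu_o$, declare the variables above $\mu_o$ true. No clause has three equal values, so this is a correct evaluation of the circuit.

(ii) Measure positions from $1/2$. Place a true literal at $1.8\epsilon$ and a false one at $-1.8\epsilon$. Space each variable chain evenly.

A clause has at most two literals on either side. Place the clause arm of the first at distance $1.2\epsilon$ on that side, and that of the second at distance $2.4\epsilon$. Space their paths to $o$ evenly, so each step is at most $0.8\epsilon$.

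Place the rods as stated. Arms two places apart on a rod's chain differ by exactly $\epsilon'$. The edge $(x_2,x)$ has length $|\epsilon'-1.8\epsilon|<\epsilon'$. All edges are satisfied, and all means lie in $[0.1,0.6]$. ∎

## Appendix F: Proofs of Theorem 2 and Corollary 1

We may assume $\delta<\alpha$. Take the vault of Theorem 1 with $\delta/2$ in place of $\delta$, and set $T=q$.

**The instances.** For a three-level class, create one arm per output. An output equal to 0 has mean $1/4$. A data bit equal to 1 has mean $1/2$, and the prize has mean $3/4$. The prior comes from a uniform seed.

For the graphs, use Sec. 4.1 with $\epsilon=1/(160\lceil\sqrt q\rceil)$. Take $L=8$ for two thresholds. Take $L=8\lceil\sqrt q\rceil$ for one threshold, so that $\epsilon'=\epsilon$. The prior is the canonical vector of a uniform seed.

In all cases $q\le K=O(q^{1/\alpha+\delta/2})$. Hence $16K^{\alpha-\delta}\le T\le K$ for large $m$.

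**True formulas.** In a three-level class, $O(\log T)$ plays determine an output with error probability at most $T^{-2}$, by Hoeffding's inequality. Follow the decision tree and then play the prize.

In a graph, $O(\log T)$ plays of a tip and of $o$ determine the direction of the rod with the same reliability. First test the rod of $\bot$. If it points up, its tip is the best arm by Lemma 4(i). Otherwise the rods display the outputs of a seed. The decision tree then finds the prize, whose tip is the best arm.

In either case the regret is $O(q^{\delta/2}\log T)\le K^\delta$ for every $\mu\in\Theta$.

**False formulas.** In a three-level class, each play can be simulated by reading one output. With probability at least $19/20$ the prize is never played. The average regret is at least $19T/80$.

In a graph, first replace the mean of every core arm by $1/2$. Each play can again be simulated by reading at most one output. So the rod of the prize is played with probability at most $1/20$.

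Restoring the core means changes the law of one reward by at most $4(2.4\epsilon)^2\le24\epsilon^2$ in KL divergence. By the chain rule and Pinsker's inequality, it changes the law of the run by at most $\sqrt{12q}\,\epsilon<1/20$ in total variation.

With probability at least $9/10$, the rod of the prize is therefore never played. In the canonical vector, every arm outside it has gap at least $1/10-1/40=3/40$. The average regret is at least $27T/400\ge T/16$. This proves Theorem 2.

**Corollary 1.** Apply Theorem 2 with $\delta/3$.

For the first claim, sample $\mu$ from the prior, simulate the supposed policy, and add up the gaps of the arms it plays. This sum lies in $[0,T]$. Its mean is at most $K^{\alpha-\delta}=o(T)$ if $\Phi$ is true, and at least $T/16$ if $\Phi$ is false. A constant number of simulations decides $\Phi$ with bounded error in time $m^{O(\log m)}$.

For the second claim, $M\le K^{\delta/3}+1$ if $\Phi$ is true, and $M\ge K^{2\delta/3}$ if $\Phi$ is false. So computing $M$ decides $\Phi$. ∎

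## Appendix G: Proof of Theorem 3

By [23], NP = RP if one can find, in randomized polynomial time, the satisfying assignment of any formula that has exactly one. Let $\phi$ be such a formula, of length $m$, with solution $w^*$. We may assume $w^*\ne0$.

Let $\mathbb K$ be a field of size $Q=2^{\lceil c\log_2m\rceil}$, where $c$ is a large constant. For an assignment $w$, let $P_w$ be the polynomial of degree at most $m$ whose coefficients are the bits of $w$.

For each $x\in\mathbb K$, form a circuit with one separate block for each $y\in\mathbb K$. Block $y$ has its own input $w^y$. Its prize bit is 1 exactly when $w^y$ satisfies $\phi$ and $P_{w^y}(x)=y$. Add one data bit that is always 1. Apply Sec. 4.1 with $L=8$ and $\epsilon=\epsilon'=1/160$, and put $T=\lfloor Q/(32m)\rfloor$. Then $K=Q\,m^{O(1)}$, so $K^{1-\delta}\le3T/80$ when $c$ is large.

Only block $y^*=P_{w^*}(x)$ can have a true prize bit. By Lemma 4, the best arm is the tip of the first rod that points up in the following order: $\bot$, the prize bit of $y^*$, the data bit. Each case occurs, the first by reflecting a canonical vector. So there are three candidate arms, and two direction tests give $R^*=O(\log T)$.

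Let $\mu^0$ be the canonical vector when all inputs are zero. Let $\mu^1$ be the canonical vector when $w^{y^*}=w^*$ and all other inputs are zero. They differ only on the arms of block $y^*$. Under $\mu^1$, every arm outside that block has gap at least $3/40$.

A policy with regret at most $K^{1-\delta}$ must therefore play an arm of block $y^*$ with probability at least $1/2$ under $\mu^1$. The same holds under $\mu^0$, since the two runs agree until that play.

We can simulate $\mu^0$ without knowing $w^*$. Run the policy once for each $x$, and list the pair $(x,y)$ for every block $y$ that it plays. The list has at most $QT$ pairs. By Hoeffding's inequality, with probability $1-o(1)$ at least $Q/4$ of them lie on the graph of $P_{w^*}$.

Given $N$ distinct pairs, the algorithm of [24] finds, in polynomial time, all polynomials of degree at most $m$ that pass through more than $\sqrt{mN}$ of them. Since $\sqrt{mQT}<Q/4$, it finds $P_{w^*}$. Testing its outputs against $\phi$ gives $w^*$. ∎

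## Appendix H: Proof of Theorem 4

Put $\eta=1/(12T^2)$. Let $\mathcal N$ be the set of points of $(\eta\mathbb Z\cap[0,1])^K$ that are within $\eta$ of some point of $\Theta$ in every coordinate. Membership in $\mathcal N$ is in NP: guess a seed, or guess the orientations of the D-edges and solve the resulting linear inequalities.

Changing every mean by at most $\eta$ changes the law of a run by at most $T\eta$ in total variation, and each gap by at most $2\eta$. So it changes the regret of any policy by at most $3T^2\eta=1/4$. The minimax regret on $\mathcal N$ is thus at most $R^*+1/4$.

Let $\beta=1/(4T)$ and $J=\lceil16T^2K\ln(1+1/\eta)\rceil$. For $j=1,\dots,J$, let $\pi_j$ be a deterministic Bayes-optimal policy, with ties broken by arm index, for the prior on $\mathcal N$ proportional to
$$\prod_{i<j}\big(1+\beta R_{\pi_i}(\mu)/T\big).$$
The multiplicative weights bound [25] states that, for every $\mu\in\mathcal N$, the average of $R_{\pi_j}(\mu)$ over $j$ exceeds the average of the Bayes regrets by at most
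$$\beta T+\frac{T\ln|\mathcal N|}{\beta J}\le\frac12.$$
Each Bayes regret is at most $R^*+1/4$. So a uniformly chosen $\pi_j$ has regret at most $R^*+3/4$ on $\mathcal N$, and at most $R^*+1$ on $\Theta$. Its maximum regret on $\mathcal N$ is within 1 of $R^*$.

An action of $\pi_j$ is computed by backward induction over histories of length at most $T$, with sums over $\mathcal N$. The weights are recomputed by calls to the policies $\pi_i$ with $i<j$. The recursion has depth $O(JT)$. After clearing powers of $12T$ from the denominators, all numbers are integers of polynomial length. Polynomial space therefore suffices. ∎
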